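\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Slow Modes and Instability of Linear Flocks\\ with Independent Random Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eigenvalues near $0$ of a one-dimensional linear flock in which every agent has its own nearest neighbor couplings. Lyons and Veerman expanded these eigenvalues to second order when the couplings are symmetric and a fixed string of agents is repeated periodically. They asked whether their expansion survives when the agents are random and nothing is repeated.

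We extend the periodic expansion to asymmetric couplings, provided the position couplings are attractive and satisfy the known necessary condition for stability. We then remove the repetition. For $N$ independent, identically distributed agents with bounded parameters following a leader, and under a mild nondegeneracy condition, we find the distribution of $\re\nu/|\nu|^2$ over the eigenvalues with $|\nu|\le\eps$, as first $N\to\infty$ and then $\eps\to0$. For symmetric couplings it is a point mass at the value predicted by Lyons and Veerman. In general it has an explicit width, and when the width is positive it has a positive density on the whole real line. As a consequence, suppose the position couplings are symmetric, the two gains and the velocity asymmetry are independent, and the velocity gain is not constant. Then any asymmetry in the velocity couplings almost surely makes a positive proportion of the eigenvalues of a long flock unstable.
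\end{abstract}

\section{Introduction}

Chains of unequal oscillators have been studied since Dyson's work on disordered crystals \cite{Dyson}. Car following models \cite{CHM} add forces that depend on relative velocities, and these forces need not be reciprocal. A linear model containing both features is
\begin{equation}\label{eq:flock}
\ddot z_j=-g_x^{(j)}\bigl(z_j+\rho_{x,1}^{(j)}z_{j+1}+\rho_{x,-1}^{(j)}z_{j-1}\bigr)
-g_v^{(j)}\bigl(\dot z_j+\rho_{v,1}^{(j)}\dot z_{j+1}+\rho_{v,-1}^{(j)}\dot z_{j-1}\bigr),
\end{equation}
where $z_j$ is the displacement of agent $j$ from its place in the formation, and $\rho^{(j)}_{x,1}+\rho^{(j)}_{x,-1}=\rho^{(j)}_{v,1}+\rho^{(j)}_{v,-1}=-1$. The eigenvalues $\nu$ near $0$, which we call the slow modes, describe how long waves travel through the flock and whether they decay.

For identical agents on a ring, the slow modes were computed in \cite{CHV}, and in \cite{CV} they were used to predict the response to a leader. Hao and Barooah \cite{HB} studied small heterogeneity and asymmetry by perturbing a continuum approximation. Herman, Knorn and Ahl\'en \cite{HKA} proved that symmetric position coupling with asymmetric velocity coupling scales better with the length of the flock than the fully symmetric design. Their stability theorem allows unequal agents, but requires the damping coefficients to be monotone along the flock. Baldivieso and Veerman \cite{BV} found necessary conditions for stability when two or three types of agents alternate.

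The closest work is that of Lyons and Veerman \cite{LV}. They place $q$ copies of a string of $p$ agents on a ring and set every $\rho$ equal to $-1/2$. Their main result (Theorem 5.1 in the arXiv version) is that, for fixed $p$, the slow modes with wave number $k$ satisfy
\begin{equation}\label{eq:LV}
\nu=\pm ic_1k-c_2k^2+O(k^3),\qquad
c_1=\frac1{\sqrt{2\Avg(1/g_x)}},\qquad
c_2=\frac{\Avg(g_v/g_x^2)}{(2\Avg(1/g_x))^2}.
\end{equation}
This is a Taylor expansion in $pk$. When $q=1$ the smallest nonzero value of $pk$ is $2\pi$, so it says nothing about a flock without repetition. Lyons and Veerman ask whether \eqref{eq:LV} holds for such a flock with random weights, and they test this by simulation. They also leave open the case of asymmetric velocity couplings.

This paper treats both questions. Section \ref{sec:system} introduces transfer matrices and our model of independent, identically distributed agents with bounded parameters. In Section \ref{sec:sym} we show that for symmetric couplings the constants in \eqref{eq:LV} are correct for $q=1$, root by root (Theorem \ref{thm:sym}). In Section \ref{sec:periodic} we extend \eqref{eq:LV} to all periodic flocks with attractive position couplings that satisfy the necessary condition of \cite{BV,LV} (Theorem \ref{thm:periodic}). A new term appears, which depends on the order of the agents.

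Sections \ref{sec:lyap} and \ref{sec:main} contain the main result, Theorem \ref{thm:main}. For a nondegenerate random flock with a leader, the second order coefficient is replaced by a probability distribution. If we let $N\to\infty$ and then pick a root at random from a shrinking disc around $0$, then
\[
\frac{\re\nu}{|\nu|^2}\ \longrightarrow\ -d+w\,\Xi\quad\text{in distribution},
\qquad \Xi\text{ has density }\frac{x\coth x-1}{\sinh^2x}.
\]
The constants $d$ and $w$ are explicit. For symmetric couplings $w=0$ and $d=c_2/c_1^2$. If $w>0$, a positive proportion of the roots is unstable, both with a leader and on the ring (Corollary \ref{cor:unstable}). Arbitrarily small differences between the agents can produce this (Corollary \ref{cor:dichotomy}). Section \ref{sec:examples} gives examples.

Several of our tools are borrowed. To pass from a Lyapunov exponent to the distribution of roots we follow Goldsheid and Khoruzhenko \cite{GK}. Low frequency expansions of the exponent for undamped chains go back to Matsuda and Ishii \cite{MI}. For complex transfer matrices there is a formal expansion in \cite{DJZ}, and there are rigorous ones in \cite{DSB} for matrices acting on the unit disc. Our expansion uses the perturbed test function method \cite{PSV}. The density of $\Xi$ has appeared in the physics literature, in the work of Kazakopoulos and Moustakas \cite{KM} on the Zakharov--Shabat operator with white noise potential. That operator is a continuum analogue of our special case $\vartheta=0$.

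\section{Nearest Neighbor Systems and Transfer Matrices}\label{sec:system}

Throughout, the position couplings are attractive: $g_x^{(j)}>0$ and $\rho^{(j)}_{x,\pm1}<0$. Choose $r_1>0$ and put
\[
r_{j+1}=r_j\frac{\rho^{(j)}_{x,-1}}{\rho^{(j)}_{x,1}},\qquad
m_j=\frac{-1}{r_jg_x^{(j)}\rho^{(j)}_{x,-1}},\qquad
a_j=\frac{g_v^{(j)}\rho^{(j)}_{v,1}}{g_x^{(j)}\rho^{(j)}_{x,1}},\qquad
b_j=\frac{g_v^{(j)}\rho^{(j)}_{v,-1}}{g_x^{(j)}\rho^{(j)}_{x,-1}}.
\]
Then $e^{\nu t}z_j$ solves \eqref{eq:flock} exactly when
\begin{equation}\label{eq:eig}
m_j\nu^2z_j=\frac{1+a_j\nu}{r_{j+1}}(z_{j+1}-z_j)-\frac{1+b_j\nu}{r_j}(z_j-z_{j-1}).
\end{equation}
One may think of $m_j$ as a mass and of $1/r_j$ as a spring constant. We write
\[
\tau_j=\tfrac12(a_j+b_j),\qquad \beta_j=a_j-b_j
\]
for the damping and its asymmetry. If all $\rho_{x,\pm1}=-1/2$ we take $r_j=1$, and then
\begin{equation}\label{eq:dictionary}
m=2/g_x,\qquad \tau=g_v/g_x,\qquad \beta=\eta g_vm,\qquad\text{where }\eta=\rho_{v,-1}-\rho_{v,1}.
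\end{equation}

We use two boundary conditions for the agents $1,\dots,N$. On the \emph{ring}, indices are taken modulo $N$. On the \emph{line}, agent $0$ is a leader with $z_0=0$, and the first term on the right of \eqref{eq:eig} is absent for $j=N$. In both cases there are $2N$ eigenvalues, counted with multiplicity, which we also call roots. We consider two kinds of flocks.

\begin{itemize}
\item[(P)] \emph{Periodic flocks.} The parameters have period $p$, and $\prod_{j=1}^p\rho^{(j)}_{x,1}=\prod_{j=1}^p\rho^{(j)}_{x,-1}$. This is the necessary condition for stability in \cite{BV,LV}, and it says that $r_{p+1}=r_1$. A bar denotes the average over a period.
\item[(R)] \emph{Random flocks.} The vectors $(r_j,m_j,a_j,b_j)$, $j\ge1$, are independent and identically distributed in a compact subset of $(0,\infty)^2\times\R^2$. The flock of size $N$ uses the first $N$ of them. A bar, or $\E$, denotes expectation.
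\end{itemize}
In particular, (R) covers $\rho_{x,\pm1}=-1/2$ with independent, identically distributed, bounded triples $(g_x,g_v,\eta)$ and $g_x$ bounded away from $0$.

For $\nu\ne0$ let $y_j=(z_{j+1}-z_j)/(\nu r_{j+1})$. Equation \eqref{eq:eig} becomes $(z_j,y_j)^T=T_j(z_{j-1},y_{j-1})^T$, where
\[
T_j(\nu)=\begin{pmatrix}1&\nu r_j\\[1mm] \dfrac{\nu m_j}{1+a_j\nu}&\dfrac{1+b_j\nu+r_jm_j\nu^2}{1+a_j\nu}\end{pmatrix},
\qquad \det T_j=\frac{1+b_j\nu}{1+a_j\nu}.
\]
Let $M_n=T_n\cdots T_1$. For a periodic flock, let $P_\phi(\nu)$ be the determinant of the system \eqref{eq:eig} with $z_{j+p}=e^{i\phi}z_j$. As in \cite{LV}, the roots of the ring with $N=pq$ are those of the $P_\phi$ with $e^{iq\phi}=1$. The random ring is the case $p=N$, $\phi=0$.

\begin{Proposition}\label{prop:charpoly}
Up to nonzero factors independent of $\nu$, the polynomial $P_\phi$ and the characteristic polynomial of the line are, respectively,
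\begin{equation}\label{eq:charpoly}
\det\bigl(M_p-e^{i\phi}I\bigr)\prod_{j=1}^p(1+a_j\nu)
\qquad\text{and}\qquad
(M_N)_{22}\prod_{j=1}^N(1+a_j\nu).
\end{equation}
The leading coefficient of each expression has modulus $\prod_j r_jm_j$.
\end{Proposition}

\begin{proof}
Move all terms of \eqref{eq:eig} to the left. The coefficient of $z_{j+1}$ is $-u_j$, with $u_j=(1+a_j\nu)/r_{j+1}$. The standard formula for cyclic tridiagonal determinants (see \cite{Mol}) gives $P_\phi=-e^{-i\phi}u_1\cdots u_p\det(\mathcal M-e^{i\phi}I)$, where $\mathcal M$ maps $(z_0,z_1)$ to $(z_p,z_{p+1})$. Since $r_{p+1}=r_1$, this map is conjugate to $M_p$.

On the line, solve the first $N-1$ equations starting from $z_0=0$. The determinant is $u_1\cdots u_{N-1}/z_1$ times the residual of the last equation. For $y_0=1$ we have $z_1=\nu r_1$, and the residual is $\nu(1+a_N\nu)(M_N)_{22}$. Finally, both determinants have leading coefficient $\prod_j m_j$.
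\end{proof}

Expanding at $\nu=0$, and dropping the index, we find
\begin{equation}\label{eq:AC}
T=\exp\bigl(\nu A+\nu^2C+O(\nu^3)\bigr),\qquad
A=\begin{pmatrix}0&r\\ m&-\beta\end{pmatrix},\qquad
C=\begin{pmatrix}-rm/2&r\beta/2\\ -\tau m&\tau\beta+rm/2\end{pmatrix}.
\end{equation}
Define
\begin{equation}\label{eq:constants}
\begin{gathered}
D=\sqrt{\bar\beta^2+4\bar r\bar m},\qquad \lambda_\pm=\tfrac12(-\bar\beta\pm D),\\
K=\bar r\,\ov{\tau m}+\tfrac12\bigl(\bar\beta\,\ov{rm}-\bar m\,\ov{r\beta}\bigr),\qquad
d=\frac{2K+\bar\beta\,\ov{\tau\beta}}{D^2}.
\end{gathered}
\end{equation}
The numbers $\lambda_-<0<\lambda_+$ are the eigenvalues of $\bar A$, with eigenvectors $(\bar r,\lambda_\pm)^T$. We call this basis, with $\lambda_+$ first, the \emph{wave basis}. Its two vectors describe long waves moving in opposite directions. An agent scatters these waves into each other through the quantities
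\begin{equation}\label{eq:xi}
\xi_\pm=\beta+\lambda_\pm\frac m{\bar m}+\lambda_\mp\frac r{\bar r},
\end{equation}
which have mean zero.

\begin{Proposition}\label{prop:basis}
In the wave basis,
\[
A_{12}=\frac{|\lambda_-|}D\xi_+,\qquad A_{21}=\frac{\lambda_+}D\xi_-,\qquad
\bar C_{11}=-\frac{K-\lambda_+\ov{\tau\beta}}D,\qquad
\bar C_{22}=\frac{K-\lambda_-\ov{\tau\beta}}D.
\]
\end{Proposition}

\begin{proof}
Since $\lambda_+\lambda_-=-\bar r\bar m$, the dual basis is $(\bar m,\lambda_\pm)/(|\lambda_\pm|D)$. We have
\[
(\bar m,\lambda_\pm)A(\bar r,\lambda_\mp)^T=\bar m\lambda_\mp r+\bar r\lambda_\pm m+\bar r\bar m\beta=\bar r\bar m\,\xi_\pm .
\]
For $\lambda=\lambda_\pm$, the relation $\lambda^2-\bar r\bar m=-\bar\beta\lambda$ gives
\[
(\bar m,\lambda)\bar C(\bar r,\lambda)^T
=\tfrac12\ov{rm}(\lambda^2-\bar r\bar m)+\tfrac12\lambda\bar m\,\ov{r\beta}-\lambda\bar r\,\ov{\tau m}+\lambda^2\ov{\tau\beta}
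=-\lambda\bigl(K-\lambda\ov{\tau\beta}\bigr).\qedhere
\]
\end{proof}

\section{The Damping is Symmetric}\label{sec:sym}

In this section $a_j=b_j=\tau_j>0$. Then $d=\ov{\tau m}/(2\bar m)$, and we set
\[
c_1=(\bar r\bar m)^{-1/2},\qquad c_2=dc_1^2 .
\]
By \eqref{eq:dictionary}, these are the constants in \eqref{eq:LV} when every $\rho$ is $-1/2$. Part (i) below is the usual passivity argument (compare \cite{HKA}). Parts (ii) and (iii) answer the question of \cite{LV}.

\begin{Theorem}\label{thm:sym}
Assume (R) with $a_j=b_j>0$. The following hold on the line and on the ring.
\begin{itemize}
\item[(i)] Every nonzero root has negative real part.
\item[(ii)] There is a nonrandom $C_0$ such that almost surely, for all large $N$, every root with $0<|\nu|\le1/\log N$ satisfies
\[
\left|\frac{\re\nu}{|\nu|^2}+d\right|\le C_0\,(|\nu|\log N)^{1/3}.
\]
\item[(iii)] Fix $n\ge1$ and order the roots with $\im\nu>0$ by modulus. On the line, let $\nu$ be root number $n$ and let $k=\pi(n-\frac12)/N$. On the ring, let $\nu$ be root number $2n-1$ or $2n$ and let $k=2\pi n/N$. Then almost surely, as $N\to\infty$,
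\[
\im\nu=c_1k\,(1+o(1)),\qquad \re\nu=-c_2k^2(1+o(1)).
\]
\end{itemize}
\end{Theorem}

\begin{proof}
Let $\nu\neq0$ be a root with all $1+\tau_j\nu\ne0$, and normalize its eigenvector by $\sum m_j|z_j|^2=1$. Multiply \eqref{eq:eig} by the complex conjugate of $z_j$, divide by $1+\tau_j\nu$, and sum by parts:
\begin{equation}\label{eq:energy}
\nu^2\sum_j\frac{m_j|z_j|^2}{1+\tau_j\nu}=-\mathcal E,\qquad \mathcal E=\sum_j\frac{|z_j-z_{j-1}|^2}{r_j}\ge0.
\end{equation}
If $\re\nu\ge0$, then $\re\frac{\nu}{1+\tau_j\nu}>0$ and $\re(\mathcal E/\nu)\ge0$. This contradicts \eqref{eq:energy} divided by $\nu$, and proves (i).

Next, almost surely $M_N(\zeta/N)\to e^{\zeta\bar A}$ locally uniformly in $\zeta$ (compare \cite{EH}). To see this, cut the flock into $l$ nearly equal blocks. By \eqref{eq:AC} and the strong law, the product over each block is $I+\zeta\bar A/l+O(l^{-2})+o(1)$. Let $N\to\infty$ and then $l\to\infty$. Since $\bar A^2=c_1^{-2}I$, at $\nu=\zeta/N$ we get
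\[
(M_N)_{22}\to\cosh(\zeta/c_1),\qquad \det(M_N-I)\to2-2\cosh(\zeta/c_1).
\]
On the ring, $\nu=0$ is a root of multiplicity at least two, which accounts for the double zero at $\zeta=0$. By Hurwitz's theorem, the roots in (iii) satisfy $\nu=ic_1k(1+o(1))$, and for large $N$ every nonzero root has $|\nu|\ge c_1/N$. Thus (iii) follows from (ii).

To prove (ii), put $t=\sum\tau_jm_j|z_j|^2$. For small $\nu$, equation \eqref{eq:energy} gives $\mathcal E=O(|\nu|^2)$ and $\nu(1-t\nu/2+O(|\nu|^2))=\pm i\sqrt{\mathcal E}$. Taking real parts, we find first that $\re\nu=O(|\nu|^2)$, and then that
\begin{equation}\label{eq:re}
\re\nu=-\tfrac12t|\nu|^2+O(|\nu|^3).
\end{equation}
Now $t-2d=\sum e_j|z_j|^2$, where the $e_j=m_j(\tau_j-2d)$ are independent and bounded, with mean zero. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely for large $N$, every interval $J\subset\{1,\dots,N\}$ has $|\sum_Je_j|\le C_1\sqrt{|J|\log N}$, with $C_1$ nonrandom. By the Cauchy--Schwarz inequality,
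\[
\sum_j\bigl||z_j|^2-|z_{j-1}|^2\bigr|=O(\sqrt{\mathcal E})=O(|\nu|).
\]
For $1\le L\le N$, cut the flock into intervals with lengths between $L$ and $2L$, and on each replace $|z_j|^2$ by its average. The last two estimates give
\[
|t-2d|=O\Bigl(\sqrt{(\log N)/L}+L|\nu|\Bigr).
\]
Take $L=\lceil|\nu|^{-2/3}(\log N)^{1/3}\rceil$. This is at most $N$ for large $N$, because $|\nu|\ge c_1/N$. Together with \eqref{eq:re} it gives (ii).
\end{proof}

\section{Expansion of the Zero Locus}\label{sec:periodic}

We now drop the symmetry and consider periodic flocks. Let $Q_j=(r_j,m_j,\beta_j)\in\R^3$ and
\[
\mathcal A=\frac1{2p}\sum_{1\le j<l\le p}\det(\bar Q,Q_j,Q_l).
\]
When $r_j=1$, the number $p\mathcal A$ is the signed area of the closed polygon with successive edges $(m_j-\bar m,\beta_j-\bar\beta)$.

\begin{Theorem}\label{thm:periodic}
Assume (P), with arbitrary real velocity couplings. Near $(\nu,\phi)=(0,0)$ the zero locus of $P_\phi(\nu)$ consists of two analytic curves. With $p$ fixed and $k=\phi/p$, they are
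\[
\nu_\pm=\frac{ik}{\lambda_\pm}-\frac{K+\mathcal A-\lambda_\pm\ov{\tau\beta}}{D\,|\lambda_\pm|^3}\,k^2+O(k^3).
\]
\end{Theorem}

\begin{proof}
By \eqref{eq:AC} and the Baker--Campbell--Hausdorff formula,
\[
\log M_p=p\nu\bigl(\bar A+\nu\widehat C+O(\nu^2)\bigr),\qquad
\widehat C=\bar C-\frac1{2p}\sum_{j<l}[A_j,A_l].
\]
The eigenvalues of $\bar A$ are simple. So the matrix in parentheses has analytic eigenvalues $\lambda_\pm+\nu\widehat C_\pm+O(\nu^2)$, where $\widehat C_\pm$ are the diagonal entries of $\widehat C$ in the wave basis.

In that basis a traceless matrix $Z$ has diagonal entries $\pm\tr(\bar AZ)/D$. The form $\tr(A[A',A''])$ is trilinear and alternating in the corresponding vectors $Q,Q',Q''$, and it equals $1$ on the standard basis of $\R^3$. Hence it is $\det(Q,Q',Q'')$. With Proposition \ref{prop:basis} this gives
\[
\widehat C_\pm=\mp\bigl(K+\mathcal A-\lambda_\pm\ov{\tau\beta}\bigr)/D.
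\]
By Proposition \ref{prop:charpoly}, near the origin $P_\phi(\nu)=0$ exactly when $ik=\lambda_\pm\nu+\widehat C_\pm\nu^2+O(\nu^3)$ for one of the signs. Inverting the series gives $\nu=ik/\lambda_\pm+\widehat C_\pm k^2/\lambda_\pm^3+O(k^3)$.
\end{proof}

\begin{Remark}
For $r_j=1$ and $\beta_j=0$ we have $\mathcal A=0$, and we recover \eqref{eq:LV}. In general the signal velocities $-1/\lambda_\pm$ do not depend on the order of the vectors $(r_j,m_j,a_j,b_j)$, but the damping does. Take three types with linearly independent $Q_1,Q_2,Q_3$, and let a period consist of $n$ copies of each in turn. Then $\mathcal A=\frac n{18}\det(Q_1,Q_2,Q_3)$, while the other constants do not depend on $n$. So for large $n$, one of the two cyclic orders is unstable for all large $q$.
\end{Remark}

\section{Expansion of the Lyapunov Exponent}\label{sec:lyap}

From here on we assume (R). We call the flock \emph{nondegenerate} if neither $\xi_+$ nor $\xi_-$ vanishes almost surely. In the setting of \cite{LV} this only says that $g_x$ is not constant. For a nondegenerate flock, write $\|\xi\|^2=\E\xi^2$ and define $\vartheta\in[0,\pi]$ and $w\ge0$ by
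\begin{equation}\label{eq:w}
\cos\vartheta=\frac{\E\,\xi_+\xi_-}{\|\xi_+\|\,\|\xi_-\|},\qquad
w=\frac{\bar r\bar m}{D^3}\,\|\xi_+\|\,\|\xi_-\|\,\frac{\sin\vartheta}\vartheta .
\end{equation}
The last factor is $1$ at $\vartheta=0$, so $w=0$ exactly when $\vartheta=\pi$.

For $\nu$ nonreal or small, the Lyapunov exponents of the transfer matrices are
\[
\gamma(\nu)=\lim_{n\to\infty}\frac1n\E\log\|M_n(\nu)\|,\qquad \gamma_2(\nu)=\E\log|\det T(\nu)|-\gamma(\nu).
\]
We need the following known laws of large numbers. Consider a product $M_n$ of independent matrices with a common compactly supported law on $GL_2(\C)$. Suppose that the support contains a matrix whose eigenvalues have different moduli, and that no nonempty finite set of lines is invariant under the whole support. Then, almost surely,
\begin{equation}\label{eq:LLN}
\tfrac1n\log|(M_n)_{22}|\to\gamma,\qquad \tfrac1n\log(\text{spectral radius of }M_n)\to\gamma .
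\end{equation}
See \cite[Chapter 14]{BQ}; see also \cite[Section 3]{GK} for the first limit and \cite{AS} for the second.

Let $\mu_N$ be the measure with mass $1/N$ at each root of the flock on the line. The next proposition adapts the argument of \cite{GK} to our quadratic eigenvalue problem.

\begin{Proposition}\label{prop:thouless}
For a nondegenerate flock, \eqref{eq:LLN} holds for almost every $\nu\in\C$. Almost surely, $\mu_N$ converges weakly to a nonrandom measure $\mu$, and $\mu=\frac1{2\pi}\Delta\gamma$ in a neighborhood of $0$.
\end{Proposition}

\begin{proof}
Fix a countable dense subset $\Sigma$ of the support of $(r,m,a,b)$. For each point of $\Sigma$,
\[
\frac{(\tr T)^2}{\det T}=\frac{(2+2\tau\nu+rm\nu^2)^2}{(1+a\nu)(1+b\nu)}
\]
is a nonconstant rational function, so its value lies outside $[0,4]$ for almost every $\nu$. Thus for almost every $\nu$, each matrix $T(\nu)$ with parameters in $\Sigma$ has eigenvalues of different moduli. An invariant finite set of lines must then consist of common eigenlines of these matrices.

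The matrices $A$ with parameters in $\Sigma$ have no common eigenline. Such a line would be an eigenline of $\bar A$, and Proposition \ref{prop:basis} would give $\xi_+=0$ or $\xi_-=0$ almost surely. By Burnside's theorem, some four products of these matrices are linearly independent. Replace each $A$ in the products by $(T(\nu)-I)/\nu$. The determinant that expresses their independence becomes a rational function of $\nu$, nonzero at $0$. Hence the $T(\nu)$ have a common eigenline for at most finitely many $\nu$. This proves the first claim.

Let $\Gamma_N$ be $1/N$ times the logarithm of the modulus of the second expression in \eqref{eq:charpoly}. By \eqref{eq:LLN} and Fubini's theorem, almost surely $\Gamma_N\to\Gamma=\gamma+\E\log|1+a\nu|$ for almost every $\nu$. Also,
\[
\Gamma_N(\nu)=\frac1N\sum_j\log(r_jm_j)+\int\log|\nu-\zeta|\,d\mu_N(\zeta).
\]
The matrix of the first order system has bounded absolute row sums, so all roots lie in a fixed disc. Therefore $\Gamma_N$ is bounded in $L^2_{\rm loc}$, and it converges to $\Gamma$ in $L^1_{\rm loc}$. It follows that $\mu_N=\frac1{2\pi}\Delta\Gamma_N\to\frac1{2\pi}\Delta\Gamma$. The term $\E\log|1+a\nu|$ is harmonic near $0$.
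\end{proof}

For the rest of this section, matrices and norms refer to the wave basis, so that $\bar A=\diag(\lambda_+,\lambda_-)$.

\begin{Proposition}\label{prop:bounds}
Near $0$ the function $\gamma$ is subharmonic, $\gamma(0)=0$, and
\[
-\tfrac12\bar\beta\re\nu-O(|\nu|^2)\le\gamma(\nu)\le\max(\lambda_+\re\nu,\lambda_-\re\nu)+O(|\nu|^2).
\]
\end{Proposition}

\begin{proof}
The function $\gamma$ is the decreasing limit of the subharmonic functions $2^{-n}\E\log\|M_{2^n}\|$, and $T(0)=I$. The lower bound follows from $\|M\|^2\ge|\det M|$. For a unit vector $x$,
\[
\E\|Tx\|^2=1+2\re\nu\,\bigl(\lambda_+|x_1|^2+\lambda_-|x_2|^2\bigr)+O(|\nu|^2).
\]
Iterating this and using Jensen's inequality gives the upper bound.
\end{proof}

The second order behavior of the roots is determined by $\gamma$ along the parabolas $\nu=i\omega+s\omega^2$. Define
\begin{equation}\label{eq:F}
F(s)=\frac D2(s+d)\coth\frac{s+d}w-\frac12\bigl(s\bar\beta+\ov{\tau\beta}+\E A_{12}A_{21}\bigr).
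\end{equation}
When $w=0$ the first term means $\frac D2|s+d|$.

\begin{Proposition}\label{prop:expansion}
Let the flock be nondegenerate and let $s\in\R$. If $w=0$, assume $s\ne-d$. Then, for real $\omega\to0$,
\[
\gamma(i\omega+s\omega^2)=F(s)\,\omega^2+O(|\omega|^3).
\]
If $w>0$, the error is uniform for $s$ in compact sets.
\end{Proposition}

\begin{proof}
We construct a function at bounded distance from $\log\|x\|$ whose expected increment under $T$ is $F(s)\omega^2+O(|\omega|^3)$ for every $x\ne0$.

\smallskip\noindent\emph{Step 1: the averaged increment.}
Write $x_2/x_1=e^{-h+i\theta}$ and consider
\[
\Phi(x)=\tfrac12\log|x_1x_2|+f(h).
\]
Suppose that $\Phi$ extends smoothly to $\C^2\setminus\{0\}$; Step 2 will arrange this. We have $\Phi(cx)=\Phi(x)+\log|c|$ and $T=I+i\omega A+O(\omega^2)$. Taylor's theorem gives, uniformly in $x$,
\begin{equation}\label{eq:taylor}
\E\Phi(Tx)-\Phi(x)=\omega^2G(x)+O(|\omega|^3),
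\end{equation}
where $G$ is a smooth function on the projective line. The term of order $\omega$ is the derivative of $\Phi$ in the direction $i\bar Ax$, and it vanishes because $\Phi$ depends only on $|x_1|$ and $|x_2|$.

We compute the average of $G$ over $\theta$ at a fixed finite $h$. The matrices $A$ and $C$ are real, so \eqref{eq:AC} gives
\[
\log|T_{ll}|=\omega^2\bigl(sA_{ll}-C_{ll}-\tfrac12A_{12}A_{21}\bigr)+O(|\omega|^3),\qquad l=1,2.
\]
Let $\ell_l$ be the expectation of the bracket. By Proposition \ref{prop:basis} and $\tr C=\tau\beta$,
\[
\ell_1+\ell_2=-\bigl(s\bar\beta+\ov{\tau\beta}+\E A_{12}A_{21}\bigr),\qquad
\ell_1-\ell_2=2\delta,\quad\text{where }\delta=\tfrac D2(s+d).
\]
Expanding $\log(1+T_{12}x_2/(T_{11}x_1))$ and $\log(1+T_{21}x_1/(T_{22}x_2))$, we get
\begin{align*}
\log|(Tx)_1/x_1|&=\log|T_{11}|-\omega A_{12}e^{-h}\sin\theta+\omega^2R_1+O(|\omega|^3),\\
\log|(Tx)_2/x_2|&=\log|T_{22}|+\omega A_{21}e^{h}\sin\theta+\omega^2R_2+O(|\omega|^3).
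\end{align*}
Here $R_1$ and $R_2$ are combinations of $e^{\pm i\theta}$ and $e^{\pm2i\theta}$, so they average to zero. The increment of $h$ is the difference of these two lines. Therefore
\begin{equation}\label{eq:average}
\frac1{2\pi}\int_0^{2\pi}G\,d\theta=\frac{\ell_1+\ell_2}2+2\delta f'(h)+H(h)f''(h),\qquad
H(h)=\tfrac14\E\bigl(A_{12}e^{-h}+A_{21}e^h\bigr)^2.
\end{equation}

\smallskip\noindent\emph{Step 2: the choice of $f$.}
Put $U=\E A_{12}^2>0$, $V=\E A_{21}^2>0$ and $t=e^{2h}=|x_1/x_2|^2$. By Proposition \ref{prop:basis}, $\E A_{12}A_{21}=\sqrt{UV}\cos\vartheta$ and $\sqrt{UV}=\bar r\bar m\|\xi_+\|\|\xi_-\|/D^2$. Let
\[
y(h)=\int_{-\infty}^h\frac{dh'}{H(h')}=\int_0^t\frac{2\,du}{U+2\sqrt{UV}\,u\cos\vartheta+Vu^2}.
\]

Suppose first that $\vartheta<\pi$. Then
\[
\Lambda=y(\infty)=\frac{2\vartheta}{\sqrt{UV}\sin\vartheta}=\frac2{Dw}.
\]
Choose $f$ with
\[
f'=-\frac12+\frac{1-e^{-2\delta y}}{1-e^{-2\delta\Lambda}},
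\]
where the fraction means $y/\Lambda$ if $\delta=0$. Since $Hy'=1$, we get $2\delta f'+Hf''=\delta\coth(\delta\Lambda)$. So \eqref{eq:average} equals $F(s)$ for all $h$.

Now suppose that $\vartheta=\pi$ and $\delta>0$. With $t_0=\sqrt{U/V}$, we have $y=\frac2V\bigl(\frac1{t_0-t}-\frac1{t_0}\bigr)$ for $t<t_0$. Choose $f'=\frac12-e^{-2\delta y}$ for $t<t_0$ and $f'=\frac12$ for $t\ge t_0$. This function is smooth, because the exponential vanishes to infinite order at $t_0$. It satisfies $2\delta f'+Hf''=\delta$, so again \eqref{eq:average} equals $F(s)$. For $\delta<0$, exchange the two coordinates.

In every case $f'+\frac12$ is a smooth function of $t$ near $t=0$ and vanishes there. Since $dh=dt/(2t)$, the function $f+h/2$ is smooth in $t$. Hence $\Phi=\log|x_2|+f+h/2$ is smooth across $x_1=0$. In the same way $f'-\frac12$ is a smooth function of $1/t$ vanishing at $1/t=0$, and $\Phi$ is smooth across $x_2=0$. This justifies Step 1.

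\smallskip\noindent\emph{Step 3: removing the dependence on $\theta$.}
The function $G-F(s)$ has mean zero on every orbit of $(x_1,x_2)\mapsto(x_1,e^{i\alpha}x_2)$. By continuity this includes the two fixed points on the projective line. Hence
\[
\Psi(x)=\frac1{2\pi}\int_0^{2\pi}\alpha\,\bigl(G(x_1,e^{i\alpha}x_2)-F(s)\bigr)\,d\alpha
\]
is smooth on the projective line, and integration by parts gives $\partial_\theta\Psi=G-F(s)$. The flow of $i\bar A$ changes $\theta$ at the rate $\lambda_--\lambda_+=-D$, so
\[
\E\Psi(Tx)-\Psi(x)=-\omega D\,\partial_\theta\Psi(x)+O(\omega^2)
\]
uniformly in $x$. Combining this with \eqref{eq:taylor}, the function $\Phi_\omega=\Phi+\omega\Psi/D$ satisfies
\[
\E\Phi_\omega(Tx)-\Phi_\omega(x)=F(s)\omega^2+O(|\omega|^3)
\]
uniformly in $x$. The difference $\Phi_\omega(x)-\log\|x\|$ is bounded. By independence, uniformly in unit vectors $x$,
\[
\tfrac1n\E\log\|M_nx\|=F(s)\omega^2+O(|\omega|^3)+O(1/n).
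\]
The average of $\log\|Mx\|$ over the unit sphere differs from $\log\|M\|$ by at most an absolute constant. Averaging over $x$ and letting $n\to\infty$ proves the expansion. If $w>0$, all the functions above depend smoothly on $s$, which gives the uniformity.
\end{proof}

\section{Distribution of the Roots Near 0}\label{sec:main}

Let $\Xi$ be a real random variable with density
\[
\frac12\frac{d^2}{dx^2}(x\coth x)=\frac{x\coth x-1}{\sinh^2x}.
\]
This density is even and strictly positive on $\R$.

\begin{Theorem}\label{thm:main}
Consider a nondegenerate random flock (R) on the line. Let $\mu$ be the almost sure limit of its root distribution $\mu_N$, and let $D,d,w$ be given by \eqref{eq:constants} and \eqref{eq:w}. Then the following hold as $\eps\to0$.
\begin{itemize}
\item[(i)] $\mu\{|\nu|\le\eps\}=(D/\pi+o(1))\,\eps$.
\item[(ii)] If $\nu$ is drawn from the normalized restriction of $\mu$ to $\{|\nu|\le\eps\}$, then
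\[
\left(\frac{\im\nu}\eps,\ \frac{\re\nu}{|\nu|^2}\right)\longrightarrow\bigl(\Upsilon,\,-d+w\,\Xi\bigr)
\]
in distribution, where $\Upsilon$ is uniform on $[-1,1]$ and independent of $\Xi$.
\end{itemize}
\end{Theorem}

\begin{proof}
Use the coordinates $\nu=\eps^2X+i\eps Y$. Let $\sigma_\eps$ be the measure $\mu/\eps$ in these coordinates, and let $\gamma_\eps(X,Y)=\eps^{-2}\gamma(\eps^2X+i\eps Y)$. By Proposition \ref{prop:bounds}, the $\gamma_\eps$ are uniformly bounded on compact sets. By Proposition \ref{prop:expansion}, with $\omega=\eps Y$ and $s=X/Y^2$, they converge almost everywhere to $Y^2F(X/Y^2)$.

Let $\varphi$ be smooth with compact support. Proposition \ref{prop:thouless} and dominated convergence give
\[
\int\varphi\,d\sigma_\eps=\frac1{2\pi}\iint\gamma_\eps\,(\varphi_{XX}+\eps^2\varphi_{YY})\,dX\,dY
\longrightarrow\frac1{2\pi}\iint Y^2F(X/Y^2)\,\varphi_{XX}\,dX\,dY.
\]
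By \eqref{eq:F}, the distribution $F''$ is $D$ times the law of $-d+w\Xi$. This is also true when $w=0$. Integrating by parts in $X$, we obtain
\begin{equation}\label{eq:vague}
\int\varphi\,d\sigma_\eps\longrightarrow\frac D{2\pi}\int_\R\E\,\varphi\bigl((-d+w\Xi)Y^2,Y\bigr)\,dY.
\end{equation}

We must still show that no mass escapes to $X=\pm\infty$. Let $n(\eps)=\mu\{|\nu|\le\eps\}$. In the new coordinates this disc is $\{\eps^2X^2+Y^2\le1\}$, which eventually contains any compact subset of the strip $|Y|<1$. The limit measure in \eqref{eq:vague} gives the strip mass $D/\pi$. Hence
\begin{equation}\label{eq:lower}
\liminf_{\eps\to0}n(\eps)/\eps\ge D/\pi.
\end{equation}
On the other hand, Jensen's formula for subharmonic functions and Proposition \ref{prop:bounds} give
\[
\int_0^\eps\frac{n(t)}t\,dt=\frac1{2\pi}\int_0^{2\pi}\gamma(\eps e^{i\alpha})\,d\alpha\le\frac D\pi\eps+O(\eps^2).
\]
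Fix $L>1$. Apply this bound at $L\eps$, and use \eqref{eq:lower} on $(0,\eps)$. Since $n$ is nondecreasing,
\[
n(\eps)\log L\le\int_\eps^{L\eps}\frac{n(t)}t\,dt\le\frac D\pi\bigl(L-1+o(1)\bigr)\eps.
\]
Letting $\eps\to0$ and then $L\to1$ proves (i). In particular $\mu\{0\}=0$.

By (i) and \eqref{eq:vague}, the normalized restrictions of $\sigma_\eps$ to the discs converge vaguely on the strip to a probability measure, and therefore weakly. The limit is the law of $((-d+w\Xi)\Upsilon^2,\Upsilon)$. Since $\re\nu/|\nu|^2=X/(Y^2+\eps^2X^2)$, part (ii) follows.
\end{proof}

\begin{Corollary}\label{cor:unstable}
Consider a nondegenerate random flock (R) with $w>0$. There are nonrandom $\kappa,\kappa'>0$ such that almost surely, for all large $N$, at least $\kappa N$ roots satisfy $\re\nu>\kappa'$. This holds on the line and on the ring. On the line, the proportion of slow modes that are unstable is
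\begin{equation}\label{eq:fraction}
\lim_{\eps\to0}\frac{\mu\{|\nu|\le\eps,\ \re\nu>0\}}{\mu\{|\nu|\le\eps\}}
=\frac12\left(1-\coth x+\frac x{\sinh^2x}\right),\qquad x=\frac dw,
\end{equation}
where the right side means $1/2$ at $x=0$.
\end{Corollary}

\begin{proof}
The right side of \eqref{eq:fraction} is the probability that $\Xi>x$, so \eqref{eq:fraction} follows from Theorem \ref{thm:main}.

For $\nu=i\omega+s\omega^2$ we have $\E\log|\det T|=-(s\bar\beta+\ov{\tau\beta})\omega^2+O(|\omega|^3)$. As $s\to+\infty$,
\[
F(s)=\lambda_+s+O(1),\qquad -s\bar\beta-\ov{\tau\beta}-F(s)=\lambda_-s+O(1).
\]
By Proposition \ref{prop:expansion}, we can therefore choose $s_0>0$ large and then $\omega_0>0$ small so that $\gamma>0>\gamma_2$ on the open set
\[
\Omega=\{i\omega+s\omega^2:\ s_0<s<s_0+1,\ 0<\omega<\omega_0\}.
\]
This set lies in the right half plane, and $\mu(\Omega)>0$ by \eqref{eq:vague}. Take an open set $\Omega'$ with compact closure in $\Omega$ and $\mu(\Omega')>0$. Then $\liminf\mu_N(\Omega')\ge\mu(\Omega')$, which proves the claim on the line.

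For almost every $\nu\in\Omega$, \eqref{eq:LLN} and the strong law for $\log|\det M_N|$ show that the eigenvalues of $M_N$ almost surely have moduli $e^{N(\gamma+o(1))}$ and $e^{N(\gamma_2+o(1))}$. Since $\gamma>0>\gamma_2$, it follows that $\frac1N\log|\det(M_N-I)|\to\gamma$. The last paragraph of the proof of Proposition \ref{prop:thouless} now applies on $\Omega$ to the first expression in \eqref{eq:charpoly}. So the root distribution of the ring also converges to $\mu$, vaguely on $\Omega$, and the same conclusion follows.
\end{proof}

We now translate this into the parameters of \eqref{eq:flock}. Recall that $\eta=\rho_{v,-1}-\rho_{v,1}$.

\begin{Corollary}\label{cor:dichotomy}
Let $\rho_{x,\pm1}=-1/2$, and let the triples $(g_x,g_v,\eta)$ of the agents be independent and identically distributed in a compact subset of $(0,\infty)^2\times\R$.
\begin{itemize}
\item[(i)] If $\eta g_v$ is not almost surely equal to an affine function of $g_x$, then the flock is nondegenerate and $w>0$. So Corollary \ref{cor:unstable} applies.
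\item[(ii)] Suppose that $g_x$, $g_v$ and $\eta$ are independent and that $g_v$ is not constant. If $\eta=0$ almost surely, all nonzero roots have negative real part, for every $N$. Otherwise, almost surely, a positive proportion of the roots is unstable for all large $N$. Both statements hold on the line and on the ring.
\end{itemize}
\end{Corollary}

\begin{proof}
If the flock is degenerate or $\vartheta=\pi$, then some convex combination of $\xi_+$ and $\xi_-$ vanishes almost surely. Since $r=1$, equation \eqref{eq:xi} gives $\beta=\alpha_0+\alpha_1m$ for constants $\alpha_0,\alpha_1$. Dividing by $m$ and using \eqref{eq:dictionary}, we get $\eta g_v=\alpha_1+\alpha_0g_x/2$. This proves (i).

The first case of (ii) is Theorem \ref{thm:sym}(i). In the second case $\eta g_v$ is nonconstant and independent of $g_x$, so (i) applies.
\end{proof}

\section{Examples}\label{sec:examples}

In these examples $\rho_{x,\pm1}=-1/2$.

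First take the symmetric flocks of \cite{LV}, with $g_x$ not constant. Here $\beta=0$, so $\xi_-=-\xi_+$ and $w=0$. Also $D=2/c_1$ and $d=c_2/c_1^2$. Theorem \ref{thm:main} says that the slow modes concentrate on the parabola $\nu=\pm ic_1k-c_2k^2$, with $N/\pi$ conjugate pairs per unit of $k$. Thus the constants in \eqref{eq:LV} describe the lowest modes, by Theorem \ref{thm:sym}, and also the modes whose wavelength is large but independent of $N$.

Next let $g_x$ and $g_v$ be constant, and let $\eta$ be nonconstant with mean zero. This is a symmetric design built with independent errors. Now $\xi_\pm=\beta$ and $\vartheta=0$, and
\[
\frac dw=\frac{\sqrt{2g_x}}{g_v\Var\eta}.
\]
Suppose each agent watches the velocity of just one neighbor, chosen by a fair coin, so that $\eta=\pm1$. For $g_x=g_v=2$ we get $d/w=1$. By \eqref{eq:fraction}, about $21\%$ of the slow modes are unstable, although the flock with averaged couplings is stable.

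Finally, consider a convoy with a leader in which each vehicle watches only the velocity of the vehicle ahead, so that $\rho_{v,-1}=-1$. Let $g_x$ be constant and let $g_v$ be random and nonconstant. If the vehicles are sorted so that $g_v^{(j)}$ is nonincreasing, the convoy is asymptotically stable for every $N$, by \cite[Theorem 3]{HKA} with $h_{\rm p}=1$. By Corollary \ref{cor:dichotomy}, the same vehicles in their original random order are almost surely unstable for all large $N$. So the monotonicity hypothesis of that theorem cannot simply be dropped.

For weak disorder $x=d/w$ is large, and the proportion \eqref{eq:fraction} is asymptotic to $2xe^{-2x}$. The instability may then appear only in very long flocks. Our results do not estimate the length at which it begins.

\begin{thebibliography}{99}

\bibitem{AS} R. Aoun and C. Sert. Law of large numbers for the spectral radius of random matrix products. \emph{Amer. J. Math.} 143 (2021). arXiv:1908.07469.

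\bibitem{BV} P. E. Baldivieso and J. J. P. Veerman. Stability conditions for coupled autonomous vehicles formations. arXiv:1902.06873.

\bibitem{BQ} Y. Benoist and J.-F. Quint. \emph{Random Walks on Reductive Groups}. Springer, 2016.

\bibitem{CV} C. E. Cantos and J. J. P. Veerman. Transients in the synchronization of oscillator arrays. arXiv:1308.4919.

\bibitem{CHV} C. E. Cantos, J. J. P. Veerman and D. K. Hammond. Signal velocity in oscillator arrays. arXiv:1307.7143.

\bibitem{CHM} R. E. Chandler, R. Herman and E. W. Montroll. Traffic dynamics: studies in car following. \emph{Oper. Res.} 6 (1958).

\bibitem{DJZ} B. Derrida, J. L. Jacobsen and R. Zeitak. Lyapunov exponent and density of states of a one-dimensional non-Hermitian Schr\"odinger equation. \emph{J. Stat. Phys.} 98 (2000), 31--55.

\bibitem{DSB} F. Dorsch and H. Schulz-Baldes. Random M\"obius dynamics on the unit disc and perturbation theory for Lyapunov exponents. arXiv:2008.02174.

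\bibitem{Dyson} F. J. Dyson. The dynamics of a disordered linear chain. \emph{Phys. Rev.} 92 (1953), 1331.

\bibitem{EH} J. Emme and P. Hubert. Limit laws for random matrix products. arXiv:1712.03698.

\bibitem{GK} I. Ya. Goldsheid and B. A. Khoruzhenko. Thouless formula for random non-Hermitian Jacobi matrices. \emph{Israel J. Math.} 148 (2005). arXiv:math-ph/0312022.

\bibitem{HB} H. Hao and P. Barooah. Control of large 1D networks of double integrator agents: role of heterogeneity and asymmetry on stability margin. arXiv:1011.0791.

\bibitem{HKA} I. Herman, S. Knorn and A. Ahl\'en. Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling. \emph{Automatica} 82 (2017). arXiv:1604.00868.

\bibitem{KM} P. Kazakopoulos and A. L. Moustakas. Nonlinear Schr\"odinger equation with random Gaussian input: distribution of inverse scattering data and eigenvalues. \emph{Phys. Rev. E} 78 (2008), 016603.

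\bibitem{LV} R. Lyons and J. J. P. Veerman. Linear nearest neighbor flocks with all distinct agents. \emph{Eur. Phys. J. B} 94 (2021). arXiv:2102.09020.

\bibitem{MI} H. Matsuda and K. Ishii. Localization of normal modes and energy transport in the disordered harmonic chain. \emph{Prog. Theor. Phys. Suppl.} 45 (1970).

\bibitem{Mol} L. G. Molinari. Determinants of block tridiagonal matrices. \emph{Linear Algebra Appl.} 429 (2008).

\bibitem{PSV} G. C. Papanicolaou, D. Stroock and S. R. S. Varadhan. Martingale approach to some limit theorems. In \emph{Papers from the Duke Turbulence Conference}, Duke University, 1977.

\end{thebibliography}

\end{document}
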